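\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pred}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Informationally Robust Predictions in Dynamic Games\\ When Signals Have Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hara, Ito, and Koh show that Markov correlated equilibrium captures the Markov perfect predictions of a finite discounted game under unknown extra signals, provided the signals have no memory. We remove this proviso and the restriction to Markov strategies, keeping their assumption that latent states are drawn afresh given the public state. The stationary decision rules generated by Nash equilibria under history-dependent signals are exactly the solutions of a system with as many obedience constraints as theirs. Its full-support solutions are Markov perfect outcomes. Markov correlated equilibrium itself stays exact if actions affect the future only through the state and do not move the support of its transition. When only the observed choices are assumed Markov and transitions ignore the latent state, one linear program per player bounds the identified set. The bound is sharp if no minimal information is imposed and a separability condition holds. If either condition is dropped, the identified set need not be semialgebraic.
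\end{abstract}

\section{Introduction}\label{sec:intro}

This paper characterizes the stationary predictions of a dynamic game when the analyst does not know what players learn, either within a period or across periods. The starting point is Theorem 1 of Hara, Ito, and Koh (2025), henceforth HIK:
\begin{equation}\label{eq:HIK}
\Pred^{MCE}(G,S)=\bigcup_{S^*\succsim_E S}\Pred^{MPE}(G,S^*).
\end{equation}
Here $G$ is a finite discounted Markov game whose latent state is drawn afresh each period given the public state, and $S$ is the information that players are known to have. On the left are the Markov correlated equilibria. On the right are the decision rules induced by Markov perfect equilibria under expansions $S^*$ of $S$.

The extra signals in \eqref{eq:HIK} are memoryless. They cannot depend on an earlier shock, signal, or action, so they exclude a trade association that remembers what it told its members last year. HIK set such information aside because allowing for it appears to require tracking entire histories. We show that, for the stationary decision rules that \eqref{eq:HIK} describes, it does not.

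Our main tool is \emph{enforced Markov correlated equilibrium}. It changes one term in HIK's obedience constraint: when a deviation is exposed, the deviator's continuation value is replaced by a threat value computed from the primitives. Theorem \ref{thm:main} shows that, for every game in HIK's class,
\begin{equation}\label{eq:intro}
\Pred^{EMCE}(G,S)=\left\{\begin{array}{c}\text{stationary decision rules generated by some Nash equilibrium}\\ \text{under some history-dependent expansion of }S\end{array}\right\}.
\end{equation}
Every full-support rule in this set is generated by a sequential equilibrium in Markov strategies, under signals with finite memory.

An analyst may prefer to keep the premise of Markov perfection that actions affect the future only through the state. A version of \eqref{eq:intro} holds for this narrower class if the support of the transition has a product form, as in standard entry and investment models. If actions do not move the support at all, the answer is $\Pred^{MCE}(G,S)$. In that case \eqref{eq:HIK} holds with the same left side and a much larger class of models on the right. With a positive discount factor and at least two players, each having a choice, this support condition is also necessary for the conclusion to hold for all payoffs (Theorem \ref{thm:mce}). Entry games violate it. We give one in which HIK's fully robust identified set bounds a profit parameter by $2$, although every value from $22/7$ upward generates the same Markov data in a Markov perfect equilibrium once signals have memory.

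For identification we drop stationarity of the unobserved decision rule. We assume only that the observed process is Markov and that transitions ignore the latent state. Theorem \ref{thm:lp} bounds the identified set by one finite linear program per player. The bound is sharp when no minimal information is imposed and the game is separable, which covers independent additive shocks with conditionally independent choices. Theorem \ref{thm:limits} shows that, without either condition, the identified set may admit no description by finitely many polynomial inequalities.

\subsubsection*{Related Literature}

The closest papers are HIK and Makris and Renou (2023), both of which build on Bergemann and Morris (2016). Makris and Renou allow history-dependent signals in general finite-horizon games, and our unrestricted expansions are the infinite-horizon version of theirs. Their characterization covers all outcomes and has a recommendation kernel at every history. Ours concerns stationary outcomes and Markov data over an infinite horizon, and no history appears in it. De Oliveira and Lamba (2025) study the related rationalization problem for a single decision maker.

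Several ingredients come from the theory of repeated and stochastic games. Solan (2001) characterizes correlated equilibrium payoffs of stochastic games through punishment levels. Sugaya and Wolitzky (2017) use full-support recommendations to hide a punishment from the players who carry it out, and we use the same idea. Gan, Majumdar, Radanovic, and Singla (2022) discipline a single agent by threatening to withhold information. Promised values, their reduction to extreme points, and the non-moving support condition are familiar from Abreu, Pearce, and Stacchetti (1990). Gan and Majumdar (2025) approximate optimal history-dependent correlated equilibria by iterating on sets of values. What we add are exact finite characterizations of robust predictions and identified sets, together with conditions under which they fail.

In econometrics, Abito and Chen (2021) and Szyd\l owski (2022) bound the parameters of repeated games without assuming Markov play. The observation that known choice probabilities linearize obedience when no minimal information is imposed is Theorem 6 of HIK. The optimal coupling in Corollary \ref{cor:binary} is the one that appears in the duality approach of Chiong, Galichon, and Shum (2016).

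Section \ref{sec:theory} develops the theory, Section \ref{sec:id} treats identification, and Section \ref{sec:conclusion} concludes. Appendix \ref{sec:proofs} contains the proofs.

\section{Theory of Enforced Markov Correlated Equilibrium}\label{sec:theory}

\subsection{Setup}

We use HIK's model. The basic game $G$ has players $i=1,\dots,I$, finite action sets $\A_i$ with product $\A$, finite sets $\X$ and $\mathcal E$ of public and latent states, flow payoffs $u_i(a,x,\eps)$, and a discount factor $\delta\in[0,1)$. The baseline information structure $S$ has finite signal sets $\mathcal T_i$ and a signal distribution $\pi(\tau|x,\eps)$.

Conditional on everything that came before, $(\eps_t,\tau_t)$ has distribution
\[
p(\eps,\tau|x_t)\equiv\psi(\eps|x_t)\,\pi(\tau|x_t,\eps),
\]
and $x_{t+1}$ has distribution $f(\cdot|a_t,x_t,\eps_t)$. The initial state $x_1$ has a fixed distribution with full support, which corresponds to HIK's requirement of equilibrium at every state. Write $\omega_t=(x_t,\eps_t,\tau_t)$, let a superscript $t$ denote a history through period $t$, and put $R_{it}=\sum_{s\ge t}\delta^{s-t}u_i(a_s,x_s,\eps_s)$.

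A (stationary) \emph{decision rule} $\sigma(a|\omega)$ gives a distribution over action profiles at each $\omega$ with $p(\eps,\tau|x)>0$. Its value function is the unique solution of
\[
V_i^\sigma(x)=\sum_{\eps,\tau,a}p(\eps,\tau|x)\,\sigma(a|\omega)\Big[u_i(a,x,\eps)+\delta\sum_{x'}f(x'|a,x,\eps)V_i^\sigma(x')\Big].
\]

\subsection{Dynamic Expansions}

\begin{definition}[Dynamic expansion]
A \emph{dynamic expansion} $\Lambda$ of $S$ draws, in each period after $\omega_t$, extra signals $m_t=(m_{0t},m_{1t},\dots,m_{It})$ from a finite set according to a kernel $\lambda_t(\cdot|\omega^t,m^{t-1},a^{t-1})$. Player $i$ knows $(x^t,\tau_i^t,m_i^t,a^{t-1})$ when she acts. Nobody observes $m_{0t}$.
\end{definition}

We study two classes of pairs $(\Lambda,\beta)$, where $\beta$ is a Nash equilibrium in behavior strategies of the game expanded by $\Lambda$.
\begin{itemize}
\item Class $U$ (unrestricted) contains all such pairs.
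\item Class $N$ (no direct feedback) contains the pairs in which neither the kernels $\lambda_t$ nor the strategies $\beta$ depend on past actions. They may depend on past states and signals. Deviations are unrestricted.
\end{itemize}
We call $\beta$ \emph{Markov perfect} if each $\beta_i$ is a time-invariant function of $(x_t,\tau_{it},m_{it})$ and $\beta$ is sequential in the sense of Kreps and Wilson (1982). That is, $\beta$ is optimal at every information set under beliefs that are pointwise limits of those induced by completely mixed profiles converging to $\beta$.

HIK's expansions are those with $\lambda_t=\lambda(\cdot|\omega_t)$. Their Markov perfect equilibria belong to class $N$, because each player faces a Markov decision problem in which the past is irrelevant.

A pair \emph{generates} $\sigma$ if $(\omega_t,a_t)_{t\ge1}$ has the law induced by $p$, $\sigma$, and $f$. For $c\in\{U,N\}$, let $\Pred^c(G,S)$ be the set of decision rules generated by pairs in class $c$.

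Class $N$ depends on what the state reveals about actions.

\begin{definition}[Support conditions]
The transition has \emph{rectangular support} if, for all $x$ and $x'$, there are sets $\mathcal E(x,x')$ and $\A_i(x,x')$ such that
\[
\{(\eps,a):\psi(\eps|x)f(x'|a,x,\eps)>0\}=\mathcal E(x,x')\times\A_1(x,x')\times\dots\times\A_I(x,x').
\]
It has \emph{non-moving support} if this holds with $\A_i(x,x')=\A_i$ throughout.
\end{definition}

Support is rectangular if the next state consists of conditionally independent components, one driven by $(x,\eps)$ and one for each player driven by $(x,a_i)$. Incumbency status and stochastic investment are examples. Support is non-moving if $f>0$.

\subsection{Enforced Markov Correlated Equilibrium}

Define player $i$'s \emph{threat value} by
\begin{equation}\label{eq:threat}
w_i(x)=\min_{\rho}\max_{b}\sum_{\eps,\tau,a}p(\eps,\tau|x)\,\rho(a_{-i}|\eps,\tau)\,b(a_i|\tau_i)\Big[u_i(a,x,\eps)+\delta\sum_{x'}f(x'|a,x,\eps)w_i(x')\Big],
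\end{equation}
where $\rho$ and $b$ range over conditional distributions. As in Shapley (1953), the right side is a $\delta$-contraction in $w_i$, so the solution is unique and value iteration converges to it. The objective is bilinear, so it has a saddle point, which we denote by $(\rho^i_x,b^i_x)$.

Suppose that player $i$ was meant to play $a_i$, plays $a_i'$, and the state moves from $x$ to $x'$. She is \emph{exposed} if $d_i=d_i(x,a_i,a_i',x')$ equals one, where
\[
d_i=\one\{a_i'\ne a_i\}\ \text{ in class }U,\qquad d_i=\one\{a_i\notin\A_i(x,x')\}\ \text{ in class }N.
\]
The second definition presumes rectangular support. In both classes, whenever $\psi(\eps|x)f(x'|a_i',a_{-i},x,\eps)>0$,
\begin{equation}\label{eq:facts}
a_i'=a_i\ \Longrightarrow\ d_i=0\ \Longrightarrow\ f(x'|a,x,\eps)>0 .
\end{equation}
For continuation values $W\in\mathbb R^{\X}$, define the advantage of obeying as
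\begin{align*}
\Gamma_i(a,a_i',x,\eps;W)\equiv{}&u_i(a,x,\eps)+\delta\sum_{x'}f(x'|a,x,\eps)W(x')-u_i(a_i',a_{-i},x,\eps)\\
&-\delta\sum_{x'}f(x'|a_i',a_{-i},x,\eps)\big[(1-d_i)W(x')+d_i\,w_i(x')\big].
\end{align*}

\begin{definition}
A decision rule $\sigma$ is an \emph{enforced Markov correlated equilibrium} for class $c$ if
\begin{equation}\label{eq:emce}
\sum_{\eps,\tau_{-i},a_{-i}}p(\eps,\tau|x)\,\sigma(a|\omega)\,\Gamma_i(a,a_i',x,\eps;V_i^\sigma)\ge0,\qquad\forall i,x,\tau_i,a_i,a_i'.
\end{equation}
Let $\Pred^{EMCE}_c(G,S)$ be the set of such rules.
\end{definition}

HIK's \emph{Markov correlated equilibrium} is \eqref{eq:emce} with $d_i\equiv0$. Since $w_i$ does not depend on $\sigma$, the two systems have the same unknowns and the same number of constraints.

\subsection{Informational Robustness}

In this subsection, either $c=U$, or $c=N$ and support is rectangular. Two lemmas drive the results. The first bounds the cost of a deviation in any expansion.

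\begin{lemma}[Cost of deviating]\label{lem:deviation}
Let $(\Lambda,\beta)$ be in class $c$. Let $F$ be an event of positive probability, determined by $(\omega^t,a^t)$, on which $(x_t,a_t)=(x,a)$. Assume that $F$ fixes $\eps_t$ or that $f$ does not depend on $\eps$. Put $W_F(x')=\E[R_{i,t+1}|F,x_{t+1}=x']$, with an arbitrary value if the conditioning event is null.

Suppose player $i$ follows $\beta_i$ until she has drawn her period-$t$ action, but then plays $a_i'$. Afterward she resumes $\beta_i$ if she is not exposed, and plays $b^i$ forever if she is. Conditional on $F$, read as a statement about the drawn actions, her expected loss in period-$t$ units is at most $\E[\Gamma_i(a,a_i',x,\eps_t;W_F)|F]$.
\end{lemma}

The second lemma shows that this bound can be attained for all players at once. Call $\sigma$ \emph{diffuse} if, for all $i,x,\tau_i,a,a_i',x'$,
\[
\sum_{\eps,\tau_{-i}}p(\eps,\tau|x)f(x'|a_i',a_{-i},x,\eps)>0\ \Longrightarrow\ \sum_{\eps,\tau_{-i}}p(\eps,\tau|x)\,\sigma(a|\omega)f(x'|a_i',a_{-i},x,\eps)>0 .
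\]
Every full-support rule is diffuse. If $f$ does not depend on $\eps$, diffuseness says that each action profile has positive probability given each $(x,\tau_i)$. For later use, we let the decision rule vary with a hidden mode.

\begin{lemma}[Implementation]\label{lem:implement}
Take a finite set $K$ of modes, decision rules $(\sigma_k)_{k\in K}$, a kernel $\kappa(k'|k,x,a,x')$, and numbers $V_i(k,x)$. Put $W_i^{k,x,a}(x')=\sum_{k'}\kappa(k'|k,x,a,x')V_i(k',x')$. Suppose that, for all $i,k,x,\tau_i,a_i,a_i'$,
\begin{gather}
V_i(k,x)=\sum_{\eps,\tau,a}p(\eps,\tau|x)\,\sigma_k(a|\omega)\Big[u_i(a,x,\eps)+\delta\sum_{x'}f(x'|a,x,\eps)W_i^{k,x,a}(x')\Big],\label{eq:promise}\\
\sum_{\eps,\tau_{-i},a_{-i}}p(\eps,\tau|x)\,\sigma_k(a|\omega)\,\Gamma_i(a,a_i',x,\eps;W_i^{k,x,a})\ge0.\label{eq:obey}
\end{gather}
Then there is a pair in class $c$ on whose path the mode evolves by $\kappa$ and $a_t$ is drawn from $\sigma_{k_t}(\cdot|\omega_t)$. If every $\sigma_k$ is diffuse, its equilibrium is Markov perfect.
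\end{lemma}

\begin{theorem}[Robustness to across-stage information]\label{thm:main}
Let $G$ be any basic game and $S$ any information structure. Let $c=U$, or let $c=N$ and support be rectangular. Then
\[
\Pred^c(G,S)=\Pred^{EMCE}_c(G,S).
\]
Every diffuse rule in this set is generated by a Markov perfect equilibrium in class $c$.
\end{theorem}

The expansion constructed in the proof remembers only a flag with $I+1$ values, last period's state and recommendations, and, in class $U$, last period's actions. For diffuse rules, therefore, longer memory, non-Markov strategies, and the weakening of perfection to Nash equilibrium add no further predictions.

\subsection{Relationship to Markov Correlated Equilibrium}

In class $N$, the support of the transition determines whether memory can matter.

\begin{theorem}[When Markov correlated equilibrium remains exact]\label{thm:mce}
Fix $S$ and all primitives of $G$ other than the payoffs.
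\begin{enumerate}
\item[(a)] If support is non-moving, then $\Pred^N(G,S)=\Pred^{MCE}(G,S)$ for all payoffs. This remains true if class $N$ is enlarged so that $(\eps_t,\tau_t,m_t)$ is drawn from an arbitrary kernel given $(\omega^{t-1},m^{t-1},x_t)$, which lets signals forecast later latent states.
\item[(b)] Suppose $\delta>0$, $I\ge2$, and every player has at least two actions. If support is not non-moving, then for some payoffs a Markov perfect equilibrium in class $N$ generates a decision rule outside $\Pred^{MCE}(G,S)$.
\end{enumerate}
\end{theorem}

With non-moving support, every state that follows a deviation could also have followed obedience. Stationarity of the outcome then fixes the continuation value at that state, whatever the signals remember.

\subsection{Numerical Example}\label{sec:example}

Two firms choose whether to be active, $a_i\in\{0,1\}$, and the state records last period's actions. Let $\delta=0.9$ and
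\[
u_i=a_i\{\alpha(1-a_j)+\eps_i\},\qquad\alpha\ge0,
\]
where the $\eps_i$ are independent and uniform on $\{-1,1\}$. Under the baseline, each firm observes its own shock. Support is rectangular, and every deviation is exposed even in class $N$.

Let $\sigma$ choose the four action profiles with equal probability, whatever the shocks. Then $V_i^\sigma=2.5\alpha$. A rival that is always active holds firm $i$ to $1/2$ per period, and firm $i$ secures this by being active exactly when $\eps_i=1$. Hence $w_i=5$. The largest flow gain from deviating is $\alpha/2+1$, so \eqref{eq:emce} reduces to
\[
\alpha/2+1\le0.9\,(2.5\alpha-5),\quad\text{that is,}\quad\alpha\ge22/7.
\]
For all such $\alpha$, Theorem \ref{thm:main} gives a Markov perfect equilibrium in class $N$ that generates $\sigma$.

\section{Informationally Robust Identification}\label{sec:id}

\subsection{Setup}

Let the payoffs and the prior depend on a parameter $\theta$, and write $G^\theta$ for the basic game. The analyst observes $(x_t,a_t)$ but not $\eps_t$, so she cannot verify that the decision rule is stationary. We therefore restrict only the observed process.

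\begin{assumption}\label{as:data}
The transition $f(x'|a,x)$ does not depend on $\eps$, and it has rectangular support if $c=N$. The data satisfy
\begin{equation}\label{eq:data}
\Pr(a_t=a\,|\,x^t,a^{t-1})=\phi(a|x_t)
\end{equation}
at every history of positive probability. The analyst knows $\phi$, $f$, and $\delta$.
\end{assumption}

The \emph{identified set} $\Theta^c(S)$ consists of the $\theta$ for which some pair in class $c$ of $(G^\theta,S)$ satisfies \eqref{eq:data}. The joint law of shocks and actions may now vary with the whole history. Let $S^{null}$ be the baseline with no signals.

\subsection{Informationally Robust Identified Set}

Fix $\theta$, and compute $w_i$ from \eqref{eq:threat} under $S^{null}$. Let $\Pi_x$ be the polytope of distributions on $\mathcal E\times\A$ with marginals $\psi(\cdot|x)$ and $\phi(\cdot|x)$. Program $LP_i$ asks for $\mu_x^s\in\Pi_x$, $V^s\in\mathbb R^\X$, and $W^s_{x,a}\in\mathbb R^\X$, where $s\in\{-,+\}$, such that
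\begin{align}
&V^-(x')\le W^s_{x,a}(x')\le V^+(x'),&&\forall s,x,a,x',\label{eq:lp1}\\
&V^s(x)=\sum_{\eps,a}\mu^s_x(\eps,a)u_i(a,x,\eps)+\delta\sum_{a,x'}\phi(a|x)f(x'|a,x)W^s_{x,a}(x'),&&\forall s,x,\label{eq:lp2}\\
&\sum_{\eps,a_{-i}}\mu_x^s(\eps,a)\,\Gamma_i(a,a_i',x,\eps;W^s_{x,a})\ge0,&&\forall s,x,a_i,a_i'.\label{eq:lp3}
\end{align}
The continuation terms of $\Gamma_i$ do not involve $\eps$, and $\sum_\eps\mu_x^s(\eps,a)=\phi(a|x)$. So \eqref{eq:lp3} is linear, and $LP_i$ is a linear feasibility problem with $O(|\X||\A|(|\mathcal E|+|\X|))$ unknowns.

A distribution $\mu\in\Pi_x$ enters $LP_i$ only through the matrix
\[
M_{i,x}(\mu)[a_i,a_i']\equiv\sum_{\eps,a_{-i}}\mu(\eps,a)\,u_i(a_i',a_{-i},x,\eps).
\]

\begin{definition}[Separability]
$G^\theta$ is \emph{separable} at $\phi$ if, for every $x$ and all $\mu^1,\dots,\mu^I\in\Pi_x$, some $\mu\in\Pi_x$ satisfies $M_{i,x}(\mu)=M_{i,x}(\mu^i)$ for all $i$.
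\end{definition}

There are two leading cases.
\begin{itemize}
\item At each state, at most one player's payoff depends on $\eps$. This covers single-agent problems and alternating-move games in which only the mover has a shock. Take $\mu$ to be that player's $\mu^i$.
\item Payoffs are $u_i=g_i(a,x)+h_i(a_i,x,\eps_i)$, the $\eps_i$ are independent given $x$, and each $\phi(\cdot|x)$ is a product distribution. Take $\mu$ to be the product over $i$ of the $(\eps_i,a_i)$-marginal of $\mu^i$. Data from the standard model with independent private additive shocks have this form.
\end{itemize}

\begin{theorem}[Linear characterization of the identified set]\label{thm:lp}
Suppose Assumption \ref{as:data} holds.
\begin{enumerate}
\item[(a)] For every baseline $S$, if $\theta\in\Theta^c(S)$, then every $LP_i$ is feasible.
\item[(b)] If $G^\theta$ is separable at $\phi$ and every $LP_i$ is feasible, then $\theta\in\Theta^c(S^{null})$. If also $\phi>0$, the equilibrium can be taken to be Markov perfect.
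\item[(c)] Suppose every deviation is exposed: $d_i=1$ whenever $a_i'\neq a_i$ and $f(x'|a_i',a_{-i},x)>0$. If $LP_i$ is feasible, it has a solution with $\mu^-_x=\mu^+_x$ and $V^-=V^+=W^s_{x,a}$ for all $s,x,a$.
\end{enumerate}
\end{theorem}

The hypothesis of (c) always holds in class $U$. It holds in class $N$ if the state records last period's actions. With binary actions, the program can then be solved explicitly.

\begin{corollary}[Binary actions]\label{cor:binary}
Suppose Assumption \ref{as:data} holds, every deviation is exposed, $\A_i=\{0,1\}$, and $u_i=g_i(a,x)+a_i\eps_i$ with $\E[\eps_i|x]=0$. Let $q_i(x)$ be the probability of $a_i=1$ under $\phi(\cdot|x)$, and let $Q_{i,x}$ be the quantile function of $\eps_i$ given $x$. Define $e_i$ and $V_i$ by
\[
e_i(x)=\int_{1-q_i(x)}^1Q_{i,x}(r)\,dr,\qquad V_i(x)=e_i(x)+\sum_a\phi(a|x)\Big[g_i(a,x)+\delta\sum_{x'}f(x'|a,x)V_i(x')\Big].
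\]
Write $\tilde a=(1-a_i,a_{-i})$. Then $LP_i$ is feasible if and only if, for all $x$ and $a_i$,
\[
e_i(x)+\sum_{a_{-i}}\phi(a|x)\Big\{g_i(a,x)-g_i(\tilde a,x)+\delta\sum_{x'}\big[f(x'|a,x)V_i(x')-f(x'|\tilde a,x)w_i(x')\big]\Big\}\ge0.
\]
These inequalities, taken over all $i$, characterize $\Theta^c(S^{null})$ if shocks are independent given $x$ and each $\phi(\cdot|x)$ is a product. They are sharp under $S^{null}$ for every $\phi$ if the analyst specifies only the marginal law of each $\eps_i$ given $x$.
\end{corollary}

\subsection{Limits of Finite Characterizations}

A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Projections of such sets are semialgebraic, by the Tarski--Seidenberg theorem. So the parameters at which a finite polynomial program is feasible form a semialgebraic set, however many auxiliary unknowns the program has.

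\begin{theorem}[Neither condition can be dropped]\label{thm:limits}
There are models satisfying Assumption \ref{as:data}, with payoffs and priors affine in a parameter $\theta$ that ranges over a product of two intervals, such that:
\begin{enumerate}
\item[(a)] every $G^\theta$ is separable at $\phi$, players observe their own shocks under $S$, and $\Theta^U(S)$ is not semialgebraic;
\item[(b)] separability fails, and $\Theta^U(S^{null})$ is not semialgebraic.
\end{enumerate}
\end{theorem}

In general one still has finite bounds on both sides. A solution of \eqref{eq:emce} that induces $\phi$ places $\theta$ in $\Theta^c(S)$, and infeasibility of some $LP_i$ excludes it.

\subsection{Numerical Example}

Return to Section \ref{sec:example}, where $\phi$ is uniform. We saw that every $\alpha\ge22/7$ lies in the identified set, for both classes. In contrast, no Markov correlated equilibrium induces $\phi$ when $\alpha>2$, even under $S^{null}$.

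To see this, take one that does, and let $e(x)=\E[a_i\eps_i|x]\le1/2$. Since $\phi$ is uniform, $V_i^\sigma(x)$ equals $e(x)$ plus a constant. Let $\underline e=\min_xe(x)$. Obedience to $a_i=0$ at a minimizing state requires
\[
\underline e\ge\frac\alpha4-\frac\delta2\Big(\frac12-\underline e\Big),\quad\text{so}\quad\frac\alpha4\le\underline e+\frac\delta2\Big(\frac12-\underline e\Big)\le\frac12 .
\]
Robustness to within-stage information alone can thus miss the true parameter by an arbitrary amount, even when both the strategies and the data are Markov.

\section{Conclusion}\label{sec:conclusion}

In HIK's model, stationary predictions can be made robust to history-dependent signals and strategies by computing one threat value per player and changing one term in the obedience constraints. If actions matter only through a state with non-moving support, no change is needed. With Markov data, shock-free transitions, no minimal information, and separability, membership in the sharp identified set is decided by linear programs.

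Three questions remain. We have not characterized class $N$ when support is not rectangular. Among rules that are not diffuse, Theorem \ref{thm:main} identifies the Nash predictions but does not say which are sequentially rational. Finally, we have not treated models in which the latent payoff state is itself serially correlated given the public state.

\appendix
\section{Proofs}\label{sec:proofs}

Some deviations below remember an action that was privately drawn but not played. By perfect recall, each is equivalent to a behavior strategy.

\subsection{Proof of Lemma \ref{lem:deviation}}
\begin{proof}
Given $F$, obedience yields the expectation of the first two terms of $\Gamma_i$, and the deviation yields the flow payoff $u_i(a_i',a_{-i},x,\eps_t)$. It remains to bound the continuation payoff at a state $x'$ that has positive probability after the deviation.

Suppose $d_i=1$. For $s>t$, condition on everything realized before $(\eps_s,\tau_s)$. That pair has law $p(\cdot|x_s)$. The conditional law of $a_{-i,s}$ given the pair is some $\rho$, and player $i$'s draw from $b^i_{x_s}$ is conditionally independent of $a_{-i,s}$. By the saddle-point property, $u_i(a_s,x_s,\eps_s)+\delta w_i(x_{s+1})$ has conditional mean at least $w_i(x_s)$. Summing over $s$ with weights $\delta^{s-t-1}$ shows that her continuation payoff is at least $w_i(x')$.

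Suppose $d_i=0$. By \eqref{eq:facts}, $x'$ also has positive probability given $F$ on the equilibrium path. In class $U$ no deviation has occurred, so the continuation payoff is $W_F(x')$. In class $N$, kernels and strategies ignore past actions. Hence, when $\beta$ is played from $t+1$ on, the mean of $R_{i,t+1}$ given the entire history through $x_{t+1}$ is a function $C(\omega^t,m^t,x_{t+1})$. The law of $(\omega^t,m^t)$ given $F$ is unaffected by the deviation. By the assumption on $F$ and $f$, the state $x_{t+1}$ is independent of $(\omega^t,m^t)$ given $F$, with or without the deviation. In both cases the continuation payoff at $x'$ is therefore $\E[C(\omega^t,m^t,x')|F]=W_F(x')$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:implement}}
\begin{proof}
\emph{Construction.} The hidden signal $m_0$ consists of a mode $k$ and a flag $\ell\in\{0,1,\dots,I\}$. Initially $\ell=0$ and $k$ is any fixed mode. Player $i$'s extra signal consists of a recommendation $r_i\in\A_i$ and a public reset bit, which is off unless stated otherwise. Her strategy is to play $r_i$.

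If $\ell=0$, draw $r$ from $\sigma_k(\cdot|\omega)$. If $\ell=i$, draw $r_{-i}$ from $\rho^i_x(\cdot|\eps,\tau)$ and, independently, $r_i$ from $b^i_x(\cdot|\tau_i)$. After actions $a$ and the next state $x'$, draw the next mode from $\kappa(\cdot|k,x,r,x')$, independently of the next $(\eps,\tau)$. Let $J$ be the set of players $j$ with $d_j(x,r_j,a_j,x')=1$, together with $\ell$ if $\ell\ne0$. Update the flag as follows.
\begin{itemize}
\item If $J$ is empty, the next flag is $0$.
\item If $J=\{j\}$, the next flag is $j$.
\item If $|J|\ge2$, the next flag is $0$ and the next reset bit is on.
\end{itemize}
When $c=N$, $d_j$ does not depend on $a_j$, so the kernels ignore past actions. By \eqref{eq:facts}, an obedient player is never exposed. Under obedience the flag stays at $0$, and play is as claimed.

\emph{Optimality.} Fix $i$ and let her rivals obey. If the flag is in $\{0,i\}$, it stays there. Suppose that we also tell her $k$, $\ell$, and everything that happened in earlier periods. She then faces a finite discounted Markov decision problem. Take $V_i(k,x)$ as the candidate value at flag $0$, and $w_i(x)$ at flag $i$.

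At flag $0$, playing $a_i'$ when $r$ is recommended leads at $x'$ to the expected candidate value $(1-d_i)W_i^{k,x,r}(x')+d_iw_i(x')$. So \eqref{eq:obey} says that obedience attains the maximum in the Bellman equation, and \eqref{eq:promise} says that the resulting value is $V_i(k,x)$. At flag $i$, the flag cannot change, and $r_i$ carries no information about $(\eps,r_{-i})$ beyond $(x,\tau_i)$. Since $b_x^i$ is a best response to $\rho_x^i$ in \eqref{eq:threat}, obedience again attains the maximum, and the value is $w_i(x)$.

The candidate solves the Bellman equation, so obedience is optimal even with the added information. It is thus optimal at the start of the game, which gives a Nash equilibrium. It is also optimal at any information set where she is sure that $\ell\in\{0,i\}$ and updates about the current period's draws by Bayes' rule.

\emph{Beliefs.} Let every $\sigma_k$ be diffuse. Let each player, independently in each period, tremble to a uniformly chosen action with probability $\eta$. Each information set has finitely many nodes, whose conditional probabilities are bounded rational functions of $\eta$. They converge as $\eta\to0$. Given the past, $k$, and $\ell$, the limit beliefs about current draws obey Bayes' rule. We show that they assign probability one to $\ell\in\{0,i\}$.

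Fix an information set of player $i$ in period $t$. Let $t_0\le t$ be the last period in which the reset bit was on, or $t_0=1$ if there is none. The flag in period $t_0$ was $0$. Player $i$ can tell from her own observations whether she was exposed in one of the periods $t_0,\dots,t-1$. If she was, then $J=\{i\}$ from that period on, because no reset followed. Hence $\ell=i$.

Suppose she was not. Condition on any full history through $x_{t_0}$ that is consistent with her information. Omit the probabilities of her own actions, which are common to all nodes. In each completed period since then she has observed some $(\tau_i,r_i,a_i,a_{-i},x')$ with $\sum_{\eps,\tau_{-i}}p(\eps,\tau|x)f(x'|a,x,\eps)>0$. Diffuseness gives
\[
\sum_{\eps,\tau_{-i}}p(\eps,\tau|x)\,\sigma_k(r_i,a_{-i}|\omega)\,f(x'|a,x,\eps)>0\quad\text{for every }k.
\]
Her current $(\tau_i,r_i)$ likewise has positive probability under every $\sigma_k$. So the paths that match her observations and contain no rival tremble from $t_0$ on have probability bounded away from zero as $\eta\to0$. On these paths nobody is exposed, and $\ell=0$. All other paths have probability $O(\eta)$. There are finitely many histories through $x_{t_0}$, so the bounds are uniform over them. Her limit belief therefore assigns probability one to $\ell=0$.

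Obedience is thus sequentially rational. It depends only on the current signal, so it is Markov perfect.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
$(\subseteq)$ Let a pair in class $c$ generate $\sigma$, and fix $i,x,\tau_i,a_i,a_i'$. Let player $i$ use the deviation of Lemma \ref{lem:deviation} in period $1$ whenever she observes $(x,\tau_i)$ and draws $a_i$. Partition this event into the events $F=\{\omega_1=\omega,\ a_1=a\}$, which have probabilities $\Pr(x_1=x)\,p(\eps,\tau|x)\,\sigma(a|\omega)$. Since the pair generates $\sigma$, we may take $W_F=V_i^\sigma$. Her expected loss is then at most $\Pr(x_1=x)$ times the left side of \eqref{eq:emce}. The loss is nonnegative in equilibrium and $\Pr(x_1=x)>0$, so \eqref{eq:emce} holds.

$(\supseteq)$ Apply Lemma \ref{lem:implement} with a single mode and $V_i=V_i^\sigma$. The lemma also gives the last statement.
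\end{proof}

\subsection{Proof of Theorem \ref{thm:mce}}
\begin{proof}
(a) Non-moving support is rectangular with $d_i\equiv0$. Hence \eqref{eq:emce} defines Markov correlated equilibrium, and Theorem \ref{thm:main} gives the equality. For the enlarged class, only the inclusion in $\Pred^{MCE}(G,S)$ needs proof. Its proof above now uses only the case $d_i=0$ of Lemma \ref{lem:deviation}. That case requires that kernels and strategies ignore past actions and that $x_{t+1}$ be drawn from $f$. Both properties still hold.

(b) There are $x,x',\eps$ with $\psi(\eps|x)>0$ such that $f(x'|\cdot,x,\eps)$ is zero at one action profile and positive at another. Changing one coordinate at a time, we find $a$, $i$, and $a_i'$ with
\[
f(x'|a,x,\eps)=0<q\equiv f(x'|a_i',a_{-i},x,\eps).
\]
Choose $j\ne i$, an action $a_j'\ne a_j$, and $\gamma\in(0,1)$ with $\gamma<\delta q(1-\gamma)/(1-\delta)$. Give all players other than $i$ zero payoffs, and let
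\[
u_i(\hat a,\hat x,\hat\eps)=\one\{\hat a_j=a_j\}+\gamma\,\one\{(\hat a_i,\hat x,\hat\eps)=(a_i',x,\eps)\}.
\]
Let $\sigma$ always choose $a$. Then $V_i^\sigma\equiv1/(1-\delta)$. At $x$, any signal $\tau_i$ consistent with $\eps$ makes $a_i'$ strictly better in the flow payoff. So $\sigma$ is not a Markov correlated equilibrium.

Now add a public alarm that turns on permanently once $(x_t,\eps_t,x_{t+1})=(x,\eps,x')$ has occurred. Before the alarm, everyone plays $a$. After it, $j$ switches to $a_j'$, the other rivals keep their actions, and $i$ follows a stationary optimal policy, whose value is at most $\gamma/(1-\delta)$. The alarm never sounds on the path, so this profile generates $\sigma$.

Before the alarm, no one-shot deviation raises player $i$'s continuation value. It raises her flow payoff only if she plays $a_i'$ at $(x,\eps)$. In that event she gains $\gamma$ and loses at least $\delta q(1-\gamma)/(1-\delta)$ in expectation. Her rivals are indifferent, and beliefs about the past are irrelevant. The profile is therefore Markov perfect, and the pair is in class $N$.
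\end{proof}

\subsection{Proof of Theorem \ref{thm:lp}}
\begin{proof}
(a) Baseline signals can be treated as extra signals, so we may assume $S=S^{null}$. Take a pair in class $c$ that satisfies \eqref{eq:data}, and fix $i$. For each public history $h=(x^t,a^{t-1})$ of positive probability, let $v(h)=\E[R_{it}|h]$ and let $\mu_h$ be the law of $(\eps_t,a_t)$ given $h$. If $h$ ends at $x$, then $\mu_h\in\Pi_x$.

Let $V^-(x)$ and $V^+(x)$ be the infimum and supremum of $v(h)$ over such histories ending at $x$. They are finite, since payoffs are bounded and $x_1$ has full support. Set $W_{h,a}(x')=v(h,a,x')$ if this history has positive probability, and $W_{h,a}(x')=V^-(x')$ otherwise. Then $W_{h,a}$ satisfies the bounds \eqref{eq:lp1}. By iterated expectations, $(v(h),\mu_h,W_{h,\cdot})$ satisfies the equation in \eqref{eq:lp2}.

Let player $i$ use the deviation of Lemma \ref{lem:deviation} when the public history is $h$ and she draws $a_i$. Apply the lemma to the events $F=\{h,\ a_t=a\}$ and sum over $a_{-i}$. Her loss is nonnegative, so $(\mu_h,W_{h,\cdot})$ satisfies \eqref{eq:lp3}.

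For each $x$ and $s$, choose histories $h_n$ ending at $x$ with $v(h_n)\to V^s(x)$. By compactness, $(\mu_{h_n},W_{h_n,\cdot})$ converges along a subsequence. The constraints are closed, so these limits solve $LP_i$.

(b) Denote a solution of $LP_i$ by $(\mu^s_{i,x},V_i^s,W^s_{i,x,a})$. Let $K=\{-,+\}^I$ and $V_i(k,x)=V_i^{k_i}(x)$. By separability there is $\mu_{k,x}\in\Pi_x$ with $M_{i,x}(\mu_{k,x})=M_{i,x}(\mu_{i,x}^{k_i})$ for all $i$. Let $\sigma_k(a|x,\eps)=\mu_{k,x}(\eps,a)/\psi(\eps|x)$ wherever $\psi(\eps|x)>0$.

Let $\kappa$ draw the coordinates of $k'$ independently, so that $V_i^{k_i'}(x')$ has mean $W^{k_i}_{i,x,a}(x')$. This is possible by \eqref{eq:lp1}. Then \eqref{eq:lp2} and \eqref{eq:lp3} become \eqref{eq:promise} and \eqref{eq:obey}, and Lemma \ref{lem:implement} supplies a pair in class $c$. Given the mode, the current state, and the past, $a_t$ has law $\phi(\cdot|x_t)$. Hence \eqref{eq:data} holds. If $\phi>0$, every $\sigma_k$ is diffuse.

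(c) Given a solution, define
\[
(TV)(x)=\sum_{\eps,a}\mu^+_x(\eps,a)u_i(a,x,\eps)+\delta\sum_{a,x'}\phi(a|x)f(x'|a,x)V(x').
\]
This is a monotone contraction, and $V^+\le TV^+$ by \eqref{eq:lp1} and \eqref{eq:lp2}. Its fixed point $V$ therefore satisfies $V\ge V^+\ge W^+_{x,a}$. For $a_i'=a_i$ we have $\Gamma_i=0$. For $a_i'\ne a_i$, the hypothesis makes $\Gamma_i$ nondecreasing in $W$. So \eqref{eq:lp3} still holds for $\mu^+_x$ when $V$ replaces $W^+_{x,a}$. Using $\mu^+_x$ and $V$ for both signs gives the required solution.
\end{proof}

\subsection{Proof of Corollary \ref{cor:binary}}
\begin{proof}
By Theorem \ref{thm:lp}(c), it suffices to consider a single $\mu_x\in\Pi_x$ at each state. Put $\hat e(x)=\E_{\mu_x}[a_i\eps_i]$. The shock contributes $\hat e(x)$ to \eqref{eq:lp2} and to the obedience constraint for $a_i=1$. It contributes $-\E_{\mu_x}[(1-a_i)\eps_i]=\hat e(x)$ to the constraint for $a_i=0$. The value function and both constraints are thus nondecreasing in every $\hat e(x)$.

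The maximum of $\hat e(x)$ over $\Pi_x$ is $e_i(x)$. It is attained by the coupling $\nu_{i,x}$ that pairs $a_i=1$ with the highest shocks. Indeed, any coupling of $\eps_i$ and $a_i$ extends to an element of $\Pi_x$: draw $\eps$ given $\eps_i$ from $\psi$, and $a$ given $a_i$ from $\phi$. This proves the equivalence.

The first sharpness claim follows from parts (a) and (b) of Theorem \ref{thm:lp}. For the second, note that the shock term in \eqref{eq:threat} has mean zero under $S^{null}$. So $w_i$, and hence the inequalities, do not depend on the joint law of the shocks, and the inequalities are necessary whatever that law is. If they hold, put $\mu_x(\eps,a)=\phi(a|x)\prod_i\nu_{i,x}(\eps_i|a_i)$ and let $\psi(\cdot|x)$ be its $\eps$-marginal. This prior has the specified marginals, and Lemma \ref{lem:implement} applies with a single mode.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limits}}
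\begin{proof}
We use two standard facts (Bochnak, Coste, and Roy, 1998). The upper boundary of a semialgebraic subset of the plane, where finite, is a semialgebraic function. A semialgebraic function on an interval is differentiable outside a finite set.

Both models have two states, $x^\circ$ and $x^*$. The next state is always $x^*$.

(a) There are two players with binary actions, and $\delta=1/3$. Player 2 has zero payoffs and no shock. Player 1 observes her shock $\eps_1\in\{0,1\}$, which equals $1$ with probability $q$. Her payoff is $-\gamma a_1\eps_1$ at $x^\circ$ and $a_2$ at $x^*$. Let $\theta=(q,\gamma)\in(0,1)\times(0,\infty)$. Under $\phi$, player 1 always chooses $1$ and player 2 randomizes uniformly. Only one payoff depends on the shock, so the game is separable.

Let $Z=\sum_{n\ge1}3^{-n}a_{2,n+1}$. By \eqref{eq:data}, its digits are independent fair bits. Its law is atomless, and its quantile function $Q$, which sends $\sum_n2^{-n}b_n$ to $\sum_n3^{-n}b_n$, jumps at every dyadic rational in $(0,1)$. Put $L(q)=\int_{1-q}^1Q(r)\,dr$. We claim that
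\[
\Theta^U(S)=\{(q,\gamma):q\gamma\le L(q)\}.
\]

For necessity, condition on $x_1=x^\circ$, and let $B$ be the event that the first shock is $1$. On $B$, player 1 secures a nonnegative payoff by choosing $0$. Hence $q\gamma\le\E[Z\one_B]\le L(q)$.

For sufficiency, couple the first shock with a sequence of fair bits so that $B$ is the event that $Z$ lies in the top fraction $q$ of its distribution. If $x_1=x^\circ$, recommend these bits to player 2 one at a time, each drawn from its conditional law given the first shock and the earlier bits. If player 1 chooses $0$ at $x^\circ$, recommend $0$ forever instead. If $x_1=x^*$, recommend fair bits. Player 2 is willing to obey, and only player 1's action at $x^\circ$ affects her payoff. Deviating there yields $0$. Choosing $1$ yields $L(q)/q-\gamma\ge0$ on $B$ and a nonnegative payoff otherwise. This proves the claim.

The function $L$ has a kink at every dyadic rational in $(0,1)$, so the set is not semialgebraic.

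(b) This example uses backloaded rewards of the kind found in Albuquerque and Hopenhayn (2004). There are three players, and $\delta=1/4$. Players 1 and 2 have binary actions. Player 3 has zero payoffs and chooses $a_3\in\{0,1\}^2$. The shock is uniform on $\{0,1\}^2$. Let $y$ and $z$ be the indicators that $a_3$ matches $\eps$ in the first and second coordinate, respectively. For $\theta\in(0,1]\times[0,\infty)$, payoffs are
\begin{align*}
\text{at }x^\circ:&\quad u_i=(1-a_i)\theta_i/4\quad(i=1,2),\\
\text{at }x^*:&\quad u_1=a_1(y/2+z)+(1-a_1)y,\qquad u_2=1-z.
\end{align*}
Under $\phi$, $a_1=a_2=1$ and $a_3$ is uniform. Separability fails, since the expected payoffs $3/2$ for player 1 and $1$ for player 2 are each attainable at $x^*$, but not together. We claim that
\[
\Theta^U(S^{null})=\{\theta:\theta_2\le\tfrac43-C(\theta_1)\},\qquad C(v)\equiv\max_{n\ge0}\big(2^{-n}v-\tfrac23\,4^{-n}\big).
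\]

For necessity, condition on $x_1=x^\circ$. Let $y_s$ and $z_s$ be the means of $y$ and $z$ in period $s+2$, and put
\[
W_n=\sum_{s\ge n}4^{n-s}(y_s/2+z_s),\qquad D=\sum_{s\ge0}4^{-s}z_s .
\]
All payoffs are nonnegative. Deviations at $x^\circ$, and player 1's deviation in period $n+2$, therefore give
\begin{equation}\label{eq:ic}
\theta_1\le W_0,\qquad\theta_2\le\tfrac43-D,\qquad y_n\le W_n\ \text{ for all }n.
\end{equation}
Since $W_s=y_s/2+z_s+W_{s+1}/4$, the last inequality gives $W_s\le2z_s+W_{s+1}/2$. Since $y_s\le1$, we also have $W_n\le\frac23+\sum_{s\ge n}4^{n-s}z_s$. Iterating the first bound $n$ times and then applying the second,
\[
2^{-n}W_0\le\sum_{s<n}2^{1-n-s}z_s+\tfrac23\,4^{-n}+\sum_{s\ge n}4^{-s}z_s\le D+\tfrac23\,4^{-n},
\]
because $2^{1-n-s}\le4^{-s}$ for $s<n$. Hence $D\ge C(\theta_1)$, which proves necessity.

For sufficiency, choose $n\ge0$ with $2^n\theta_1\in[1,2)$. Set
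\[
(y_s,z_s)=(2^s\theta_1,\,0)\ \text{ for }s<n,\qquad(y_s,z_s)=\big(1,\ \tfrac34\,2^n\theta_1-\tfrac12\big)\ \text{ for }s\ge n.
\]
These numbers lie in $[0,1]$. Direct substitution gives $W_s=2^{\min(s,n)}\theta_1$ and $D=2^{-n}\theta_1-\frac23 4^{-n}\le C(\theta_1)$, so \eqref{eq:ic} holds.

Give extra signals only to player 3. At $x^\circ$, recommend a uniform action. In period $s+2$, recommend the current shock with its coordinates flipped independently with probabilities $1-y_s$ and $1-z_s$. The recommendations are uniform and independent of the past. After any deviation by player 1, make $y=z=0$ forever. After a deviation by player 2 alone at $x^\circ$, make $z=1$ forever. If $x_1=x^*$, make $y=z=0$ throughout. Each punishment gives the deviator zero, so \eqref{eq:ic} shows that obedience is a Nash equilibrium. This proves the claim.

Terms $n$ and $n+1$ in the definition of $C$ cross at $v=2^{-n}$, with term $n$ larger to the right. So $C$ has slope $2^{-n}$ on $[2^{-n},2^{1-n}]$ for each $n\ge1$. It has infinitely many kinks, and the set is not semialgebraic.
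\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Abito, J. M., and C. Chen (2021): ``How Much Can We Identify from Repeated Games?'' \emph{Economics Bulletin}, 41, 1212--1222.

Abreu, D., D. Pearce, and E. Stacchetti (1990): ``Toward a Theory of Discounted Repeated Games with Imperfect Monitoring,'' \emph{Econometrica}, 58, 1041--1063.

Albuquerque, R., and H. Hopenhayn (2004): ``Optimal Lending Contracts and Firm Dynamics,'' \emph{Review of Economic Studies}, 71, 285--315.

Bergemann, D., and S. Morris (2016): ``Bayes Correlated Equilibrium and the Comparison of Information Structures in Games,'' \emph{Theoretical Economics}, 11, 487--522.

Bochnak, J., M. Coste, and M.-F. Roy (1998): \emph{Real Algebraic Geometry}, Springer.

Chiong, K. X., A. Galichon, and M. Shum (2016): ``Duality in Dynamic Discrete-Choice Models,'' \emph{Quantitative Economics}, 7, 83--115.

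de Oliveira, H., and R. Lamba (2025): ``Rationalizing Dynamic Choices,'' arXiv:2504.05251.

Gan, J., and R. Majumdar (2025): ``Value-Set Iteration: Computing Optimal Correlated Equilibria in Infinite-Horizon Multi-Player Stochastic Games,'' arXiv:2506.07186.

Gan, J., R. Majumdar, G. Radanovic, and A. Singla (2022): ``Bayesian Persuasion in Sequential Decision-Making,'' \emph{Proceedings of AAAI}; arXiv:2106.05137.

Hara, K., Y. Ito, and P. S. Koh (2025): ``Identification and Estimation of Dynamic Games with Unknown Information Structure,'' arXiv:2205.03706, version of October 2025.

Kreps, D., and R. Wilson (1982): ``Sequential Equilibria,'' \emph{Econometrica}, 50, 863--894.

Makris, M., and L. Renou (2023): ``Information Design in Multistage Games,'' \emph{Theoretical Economics}, 18, 1475--1509.

Shapley, L. S. (1953): ``Stochastic Games,'' \emph{Proceedings of the National Academy of Sciences}, 39, 1095--1100.

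Solan, E. (2001): ``Characterization of Correlated Equilibria in Stochastic Games,'' \emph{International Journal of Game Theory}, 30, 259--277.

Sugaya, T., and A. Wolitzky (2017): ``Bounding Equilibrium Payoffs in Repeated Games with Private Monitoring,'' \emph{Theoretical Economics}, 12, 691--729.

Szyd\l owski, A. (2022): ``Empirical Framework for Two-Player Repeated Games with Random States,'' \emph{Journal of Econometric Methods}, doi:10.1515/jem-2022-0001.

\endgroup
\end{document}
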